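# Revenue-Optimal Deterministic Diffusion Auctions: Random Graphs without Subsidies and Random Trees with Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion auction, the seller relies on buyers to bring in their own competitors through a social network. Zhang, Zheng and Zhao showed that no such auction maximizes expected revenue on all networks at once, and asked for the optimal auction when the network is drawn from a prior. We solve this problem exactly, under dominant-strategy incentive compatibility, for two families of priors and any number of buyers with bounded valuations. The first family contains Erdős–Rényi graphs with independent regular valuations, and uniformly random connected graphs of log-concave size with i.i.d. regular valuations. Here we find the best deterministic auction that never pays a buyer. It uses a closed-form reserve that falls as the market grows. For valuations uniform on $[0,\bar v]$, it is also optimal among auctions that randomize and pay rewards. The second family consists of random subtrees of a known tree, with independent types and increasing virtual costs. Here we find the best of all deterministic auctions. Its revenue is the expected maximum of recursively defined virtual bids, and it sometimes has to pay rewards.

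## 1 Introduction

Myerson's auction maximizes the revenue from one item when the set of buyers is fixed [9]. In a *diffusion auction* [8], the seller initially knows only her neighbors in a social network, and everyone else takes part only if invited. A buyer can therefore remove competitors by keeping quiet, and the mechanism must make this unprofitable.

Zhang, Zheng and Zhao [14] studied revenue in this model. Their $k$-Partial Winner of Myerson's ($k$-PWM) is optimal on networks with exactly $k$ buyers, and they deduced that no mechanism is optimal on every network. They also proposed an approximation mechanism, the Closest Winner of Myerson's (CWM). As the ultimate goal, they posed the maximization of revenue under a prior on both valuations and networks. They suggested two kinds of prior: independent links among potential buyers, or a random number of buyers followed by a random structure. They anticipated that "reserve structures" would play a role like that of reserve prices.

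The difficulty is that networks cannot be treated one at a time. Any offer made to a buyer in a small network is also available to her in every larger network that she can cut down to it. These commitments are made to many buyers, and they compete for one item.

We first solve the problem for priors of both suggested kinds (Theorem 6). The result covers directed and undirected Erdős–Rényi graphs of every size and density, with regular valuations that need not be identically distributed. With i.i.d. regular valuations, it also covers uniformly random connected graphs or trees whose size is log-concave. The optimal deterministic mechanism without subsidies is the *CWM with Reserve Structures* (CWM-RS). It sells to the closest buyer who can produce a market $V$ in which her virtual bid is the highest and exceeds a reserve $\rho(V)$. For link probability $q$ and valuations bounded by $\bar v$, the reserve solves
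$$\int_{\rho(V)}^{\bar v}\mathbb E\big[(1-q)^{-|R_x(V)|}\big]\,dx=\bar v ,$$
where $R_x(V)$ is the set of buyers outside $V$ who can reach a virtual bid above $x$ without entering $V$. For valuations uniform on $[0,\bar v]$, neither randomization nor subsidies can improve on CWM-RS.

We then consider random subtrees of a known tree (Theorem 12). Each buyer independently has an arbitrary distribution over sets of children, and a valuation distribution with increasing virtual cost. We construct *diffusion virtual bids* whose expected maximum is the optimal revenue over all deterministic mechanisms, with no restriction on the signs of payments. The optimal mechanism gives each buyer an option on the item and buys it back when her invitees are valuable enough. An example shows that these rewards can be necessary, so the no-subsidy restriction in the first result cannot be dropped in general.

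### 1.1 Other Related Work

The closest work is that of Zhou and Zhang [15], who derive the optimal mechanism when an existing buyer may refer a privately known potential buyer. They identify three instruments: a penalty on the virtual value for not referring, a boost for referring, and a referral bonus. Similar instruments appear here, where referrals have arbitrary depth and branching and, in Section 3, overlap. Bhattacharyya et al. [3] optimize revenue within a class of referral auctions. Huang et al. [6] obtain approximation guarantees by adding a reserve price to the mechanism of [8], and Zhang et al. [13] give randomized mechanisms with approximate welfare and revenue. Li et al. [7] characterize incentive compatibility. One-directional incentive constraints also drive the FedEx problem [4].

Section 3 builds on the potential winners and $k$-partial potential winners of [14]. Section 4 uses the virtual cost of Myerson and Satterthwaite [10] and the lattice method of Topkis [11]. Defining an index by varying an outside option follows Whittle [12], and obtaining a certificate from nested optimizers follows Fujishige [5]. The resulting bound is related to the revenue linearity of Alaei et al. [1].

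## 2 Preliminaries

### 2.1 The Model

A seller $s$ has one item, and $N=\{1,\dots,n\}$ is the set of potential buyers. The seller knows her nonempty neighbor set $r_s\subseteq N$. Buyer $i$ privately knows her valuation $v_i\in[\underline v,\bar v]$, where $0\le\underline v<\bar v<\infty$, and her neighbor set $r_i\subseteq N\setminus\{i\}$. She reports a bid $v_i'\in[\underline v,\bar v]$ and invites a subset $r_i'\subseteq r_i$. A buyer is **valid** if a path of invitations leads to her from $s$. We write $V$ for the set of valid buyers.

**Definition 1.** A **mechanism** measurably maps reports to allocations $\pi_i\in[0,1]$, with $\sum_i\pi_i\le1$, and payments $p_i\in\mathbb R$. Invalid buyers have $\pi_i=p_i=0$, and their reports affect nothing. The mechanism is **deterministic** if always $\pi_i\in\{0,1\}$, and **subsidy-free** if always $p_i\ge0$.

The model of [14] consists of the deterministic mechanisms. All the mechanisms proposed there are also subsidy-free.

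**Definition 2.** A mechanism is **incentive compatible** (IC) if, whatever the others report, the report $(v_i,r_i)$ maximizes the utility $\pi_iv_i-p_i$. It is **individually rational** (IR) if this report always gives nonnegative utility.

A **structure** $r$ lists $r_s$ and the neighbor sets of the buyers $V(r)$ reachable from $s$. It is drawn from a known prior $\mu$. The valuations are independent of each other and of $r$. Valuation $v_i$ has distribution $F_i$, with a density $f_i$ that is continuous and positive on $(\underline v,\bar v)$.

**Definition 3.** An IC and IR mechanism is **optimal** in a class if it maximizes the truthful revenue $\mathbb E[\sum_ip_i]$ among the IC and IR mechanisms in that class. The expectation is over both the structure and the valuations.

IR bounds payments from above. We disregard mechanisms with revenue $-\infty$.

### 2.2 Virtual Bids, Prices and Rewards

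The virtual value and the virtual cost of buyer $i$ are
$$\phi_i(v)=v-\frac{1-F_i(v)}{f_i(v)},\qquad \psi_i(v)=v+\frac{F_i(v)}{f_i(v)} .$$
Both are integrable under $F_i$. They satisfy $\phi_i(v)\le v\le\psi_i(v)$ and $\psi_i-\phi_i=1/f_i$. The **virtual bid** of $i$ is $\tilde v_i=\phi_i(v_i')$.

Section 3 assumes that the valuations are **regular**, meaning that each $\phi_i$ is strictly increasing. Section 4 assumes instead that each $\psi_i$ is strictly increasing. Log-concave densities satisfy both conditions [2]. Monotone functions are extended to the endpoints by limits, and $a^+=\max\{a,0\}$.

We use the following form of the known characterizations [7, 9].

**Lemma 1.** *Fix the other buyers' reports so that $i$ is valid. For a given $r_i$, let $U(v)$ be her truthful utility at valuation $v$.*

1. *In an IC and IR mechanism, $U(v)=b+\int_{\underline v}^v\pi_i(w)\,dw$ for some $b\ge0$, and $\mathbb E_{v_i}[p_i]=\mathbb E_{v_i}[\phi_i(v_i)\pi_i]-b$. For each $v$, $U(v)$ is nondecreasing in $r_i$.*
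2. *A deterministic mechanism is IC and IR if and only if it always has the following form. Buyer $i$ wins above a **threshold** $\tau\in[\underline v,\bar v]$ and loses below it. She receives a **reward** $b\ge0$ if she loses and pays a **price** $z=\tau-b$ if she wins. These numbers do not depend on her bid, $b$ is nondecreasing in $r_i$, and $z$ is nonincreasing in $r_i$.*

*Proof.* The formulas and the threshold form are Myerson's lemma [9]. Utility is nondecreasing in $r_i$ because any subset can be reported. In the deterministic case, $b=U(\underline v)$ and $z=\bar v-U(\bar v)$, which gives their monotonicity. Conversely, the truthful report yields $\max\{b,v_i-z\}\ge0$. Any other report yields $b'$ or $v_i-z'$, with $b'\le b$ and $z'\ge z$. ∎

## 3 Optimal Mechanisms on Random Graphs

In this section the valuations are regular. We measure what a sale in one structure costs the seller in larger structures, and then set a reserve that covers this cost.

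### 3.1 Reserve Structures

For $x\in[0,\bar v]$, call a buyer **$x$-high** if her virtual bid exceeds $x$.

**Definition 4.** Let $i\in V(r)$. A structure $r^+$ **extends $r$ at $i$** if $r_i^+=r_i\cup S$ for some $S$ disjoint from $V(r)$, while the seller and the other buyers of $V(r)$ keep their neighbor sets. Let $Z=V(r^+)\setminus V(r)$. Given the valuations in $Z$, we call $r^+$ an **$x$-extension** if every $j\in S$ has a path inside $Z$, possibly of length zero, to an $x$-high buyer. In particular, $r$ is an $x$-extension of itself.

Intuitively, the $x$-extensions are the networks that would look like $r$ if $i$ hid all her routes to $x$-high buyers.

**Definition 5.** The prior $\mu$ is **regular** if there is a bounded measurable function $D(x,V)\ge1$, nonincreasing in the set $V$, such that for all $r$, $i\in V(r)$ and $x\in[0,\bar v]$,
$$\sum_{r^+\text{ extends }r\text{ at }i}\mu(r^+)\Pr[r^+\text{ is an }x\text{-extension}]=\mu(r)\,D(x,V(r)).\tag{1}$$

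Thus all valid buyers are equally suspected of hiding competitors, and the suspicion falls as the market grows. We verify this for the two kinds of prior suggested in [14].

**Proposition 2.** *Suppose that each buyer $i$ knows each other buyer $j$ independently with probability $q_j<1$. Alternatively, suppose that each pair of buyers is independently joined by an undirected link with probability $q<1$, and put $q_j=q$. Let $r_s$ be fixed or independent of these links. Then $\mu$ is regular, with*
$$D(x,V)=\mathbb E\prod_{j\in R_x(V)}\frac1{1-q_j},$$
*where $R_x(V)$ is the set of buyers in $N\setminus V$ with a path inside $N\setminus V$ to an $x$-high buyer.*

*Proof.* Let $V=V(r)$. Condition on the event that $r_s$, the neighbor sets of $V\setminus\{i\}$, and the neighbors of $i$ inside $V$ agree with $r$. This is exactly the event that the realized structure extends $r$ at $i$. If it has probability zero, both sides of (1) vanish.

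Otherwise, the links from $i$ to $N\setminus V$, the links inside $N\setminus V$, and the valuations keep their independent prior distributions. The structure equals $r$ with conditional probability $\prod_{j\notin V}(1-q_j)$. It is an $x$-extension exactly when all neighbors of $i$ outside $V$ lie in $R_x(V)$. This has conditional probability $\mathbb E\prod_{j\notin V\cup R_x(V)}(1-q_j)$. The ratio of these probabilities is $D(x,V)$. Finally, enlarging $V$ can only shrink $R_x(V)$. ∎

**Proposition 3.** *Let the valuations be i.i.d. Draw $m$ from a positive log-concave distribution $P$ on $\{1,\dots,n\}$, and choose $m$ buyers uniformly. Join them and the seller by a uniformly random connected undirected graph. Then $\mu$ is regular. The same holds for a uniformly random tree.*

*Proof.* Let $\kappa_k$ count the connected graphs, or the trees, on $k$ labeled vertices. Put $a_m=P(m)\,m!/\kappa_{m+1}$, with $a_m=0$ for $m>n$. A structure of size $m$ in the support has probability $a_m(n-m)!/n!$. A structure outside the support has no extension in the support.

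An extension in the support is obtained by choosing $j$ new buyers and attaching a connected graph, or a tree, on these buyers and $i$. Let $e_j(x)$ be the expected number of such graphs that give an $x$-extension. It depends only on $j$ and $x$, and $e_0(x)=1$. There are $\binom{n-m}{j}$ choices of new buyers, so (1) holds with
$$D(x,V)=\sum_{j\ge0}\frac{a_{m+j}}{a_m}\cdot\frac{e_j(x)}{j!},\qquad m=|V|.$$
This is nonincreasing in $m$ if $(a_m)$ is log-concave. It therefore suffices to show that $m!/\kappa_{m+1}$ is log-concave.

For trees, $\kappa_{m+1}=(m+1)^{m-1}$. The ratio of consecutive terms is $\big(\frac{m+1}{m+2}\big)^m$, which is decreasing.

For connected graphs, we need $\kappa_m\kappa_{m+2}/\kappa_{m+1}^2\ge(m+1)/m$ for $m\ge2$. For $m\le5$ this follows from
$$(\kappa_2,\dots,\kappa_7)=(1,\,4,\,38,\,728,\,26704,\,1866256).$$
For $k\ge6$ we have $\kappa_k\ge0.8\cdot2^{\binom k2}$. This is immediate for $k=6$. For $k\ge7$, a union bound over cuts shows that the fraction of disconnected graphs is at most $k2^{1-k}+2^{k-1}2^{-2(k-2)}<0.2$. Hence, for $m\ge6$, the required ratio is at least $2(0.8)^2>7/6$. ∎

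**Definition 6.** For a regular prior and $a\in[0,\bar v]$, let
$$g(a,V)=\bar v-\int_a^{\bar v}D(x,V)\,dx .$$
The **reserve** $\rho(V)$ is the solution $a$ of $g(a,V)=0$.

The function $g(\cdot,V)$ is continuous and strictly increasing, and $g(0,V)\le0<g(\bar v,V)$. So $\rho(V)\in[0,\bar v)$ is well defined, and it is nonincreasing in $V$.

### 3.2 The Closest Winner of Myerson's with Reserve Structures

Rank the buyers by virtual bid, breaking ties lexicographically.

**Definition 7.** A valid buyer $i$ is **qualified** if some $r_i''\subseteq r_i'$ has the following property. If she invites only $r_i''$, then she ranks first in the resulting valid set $V''$, and $\tilde v_i>\rho(V'')$. We call $r_i''$ a **witness** and $V''$ its **market**.

Since $\rho$ is nonincreasing, only one subset needs to be tested. It consists of the invitees from whom no higher-ranked buyer can be reached without passing through $i$.

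> **CWM with Reserve Structures (CWM-RS)**
>
> **Input:** the reports of the valid buyers.
>
> 1. Find the qualified buyers. If there are none, keep the item and charge nothing.
> 2. Give the item to the lowest-ranked qualified buyer.
> 3. Charge her the infimum of the bids with which she would win, given her invitations. All other payments are zero.
>
> **Output:** the allocation $\pi$ and the payment $p$.

Of two qualified buyers, the higher-ranked one is absent from the other's market, so she can be reached only through the other. The winner is therefore the qualified buyer closest to the seller.

**Example 1.** Take $n=3$, $r_s=\{1\}$, link probability $1/2$, and valuations uniform on $[0,1]$. A buyer is $x$-high with probability $\eta=(1-x)/2$. For $|V|=1,2,3$, Proposition 2 gives
$$D=1+4\eta-\eta^2,\qquad D=1+\eta,\qquad D=1 .$$
In terms of bids, the reserves are about $0.686$, then $2-\sqrt2\approx0.586$, and then $0.5$.

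Let the valuations be $(0.6,\,0.2,\,0.9)$. If the links are 1–2 and 1–3, buyer 1 qualifies with the witness $\{2\}$, wins, and pays $2-\sqrt2$. If the links are 1–2 and 2–3, she ranks first only when alone, and she misses that reserve. Buyer 3 then wins and pays $0.6$.

**Lemma 4.** *Fix the other buyers' reports. If $i$ is qualified under each of two reports, then she wins under both or under neither.*

*Proof.* Suppose that under the first report she loses to a lower-ranked qualified buyer $a$. The market of a witness of $a$ excludes $i$, so it does not depend on the report of $i$. Hence $a$ is also qualified under the second report. Moreover, $a$ is reachable without $i$, so $a$ lies in every market that $i$ can produce. As $i$ is qualified under the second report, she again outranks $a$ and loses. ∎

**Theorem 5.** *For regular valuations and a regular prior, CWM-RS is IR, IC and subsidy-free.*

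*Proof.* A witness remains a witness when the buyer bids more or invites more. By Lemma 4, a winner then remains a winner. So each buyer faces a threshold that is nonincreasing in her invitations, and Lemma 1 applies with $b=0$. ∎

Let $\Phi=\max_{i\in V}\tilde v_i^{\,+}$.

**Theorem 6.** *For regular valuations and a regular prior, the revenue of CWM-RS is*
$$\mathbb E\big[g(\Phi,V)^+\big].$$
*CWM-RS is optimal*

- *(a) among deterministic subsidy-free mechanisms;*
- *(b) among all subsidy-free mechanisms, if $\underline v=0$ and every $f_i$ is nonincreasing;*
- *(c) among all mechanisms, if the valuations are uniform on $[0,\bar v]$.*

*Proof.* Fix an IC and IR mechanism in the relevant class, a buyer $i$, and $x\in[0,\bar v]$. A *situation* $\xi$ consists of a structure containing $i$ and the valuations of the other valid buyers. Let $b_i(\xi)$ be the constant $b$ of Lemma 1, and put
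$$m_i(\xi)=\mathbb E_{v_i}\big[\pi_i\mathbf 1\{\tilde v_i\le x\}\big].$$
Both quantities count as zero when $i$ is invalid.

*Step 1: $m_i+b_i/\bar v$ is nondecreasing in the invitations of $i$.* By Lemma 1, $b_i$ is nondecreasing.

In case (a), a buyer strictly above her threshold has positive utility. She still has positive utility after inviting more. Losers receive nothing, so she must still win. Hence $m_i$ is nondecreasing.

In case (b), $b_i=U(0)=0$. The nonincreasing function $f_i(v)\mathbf 1\{\phi_i(v)\le x\}$ is, almost everywhere, a nonnegative mixture of indicators of intervals $[0,w]$. So $m_i$ is the same mixture of the utilities $U(w)$, each of which is nondecreasing in $r_i$.

In case (c), $m_i+b_i/\bar v=U(\phi_i^{-1}(x))/\bar v$.

*Step 2: summing over extensions.* Call $\xi$ *low* if no valid buyer other than $i$ is $x$-high. In the *$x$-cut* of a situation, $i$ drops every neighbor from whom an $x$-high buyer can be reached along a path avoiding $i$.

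If $\xi^+$ is an $x$-extension at $i$ of a low $\xi$, then its $x$-cut is $\xi$. Indeed, every new neighbor of $i$ is dropped. No old neighbor is dropped, because a path can leave the old valid set only through $i$. Distinct low situations therefore have disjoint sets of $x$-extensions.

By Step 1, each such extension satisfies $m_i(\xi^+)+b_i(\xi^+)/\bar v\ge m_i(\xi)$. All other situations contribute nonnegatively. Using (1) and the independence of the valuations,
$$\mathbb E[m_i]+\frac{\mathbb E[b_i]}{\bar v}\ \ge\ \mathbb E\big[\mathbf 1\{\xi\text{ is low}\}\,D(x,V)\,m_i(\xi)\big]=\mathbb E\big[\pi_i\mathbf 1\{\Phi\le x\}D(x,V)\big].\tag{2}$$

*Step 3: the upper bound.* Integrating (2) over $x\in[0,\bar v]$ gives
$$\mathbb E[\pi_i(\bar v-\tilde v_i^{\,+})]+\mathbb E[b_i]\ge\mathbb E[\pi_i(\bar v-g(\Phi,V))].$$
By Lemma 1,
$$\mathbb E[p_i]\le\mathbb E[\pi_i\tilde v_i^{\,+}]-\mathbb E[b_i]\le\mathbb E[\pi_i\,g(\Phi,V)].\tag{3}$$
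Since $\sum_i\pi_i\le1$, the revenue is at most $\mathbb E[g(\Phi,V)^+]$.

*Step 4: CWM-RS attains the bound.* Here $b_i=0$. Suppose that $i$ wins in a situation $\xi^+$ with $\tilde v_i\le x$, and let $\xi$ be the $x$-cut of $\xi^+$.

Since $i$ is qualified, every simple path from $s$ to an $x$-high buyer passes through her. It then continues through a dropped neighbor, so $\xi$ is low. A path that avoids $i$ and ends at an $x$-high buyer cannot meet the valid set of $\xi$, since its endpoint would then be valid in $\xi$. Applying this to the dropped neighbors shows that $\xi^+$ is an $x$-extension of $\xi$.

No witness of $i$ contains a dropped neighbor. So she is qualified in $\xi$, and she wins there by Lemma 4.

Thus $m_i$ vanishes outside the $x$-extensions of low situations. On these extensions $m_i(\xi^+)\le m_i(\xi)$, and Step 1 gives equality. Hence (2) is an equality. Winners have positive virtual bids, so both inequalities in (3) are equalities as well.

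It remains to show that CWM-RS sells exactly when $g(\Phi,V)>0$, that is, when $\Phi>\rho(V)$. If $\Phi>\rho(V)$, the top-ranked buyer is qualified. Conversely, if $i$ is qualified with market $V''$, then $\Phi\ge\tilde v_i>\rho(V'')\ge\rho(V)$. ∎

Theorem 6 connects the two mechanisms of [14]. When $D\equiv1$, the reserve is zero and CWM-RS is CWM, up to ties at the reserve. Now take $P(m)\propto\varepsilon^{|m-k|}$ in Proposition 3 and let $\varepsilon\to0$. The reserve tends to $\bar v$ for $|V|<k$ and to zero for $|V|\ge k$. On structures with at most $k$ buyers, this is the rule of $k$-PWM.

## 4 Optimal Mechanisms on Random Trees

We now let buyers differ in whom they may know, and we allow rewards. Fix a known tree on $N\cup\{s\}$ rooted at $s$, and let $C_i$ be the children of $i$. A **branching prior** draws the sets $r_i\subseteq C_i$, for $i\in N\cup\{s\}$, independently from arbitrary distributions. Invitations by the same buyer may be correlated. Chains of bounded random length are one example, and Galton–Watson trees of bounded depth and degree are another.

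In this section each $\psi_i$ is strictly increasing, and $\phi_i$ need not be monotone. Our mechanism ignores invitations outside $C_i$.

### 4.1 Diffusion Virtual Bids

Let $\omega_j$ denote the types in the subtree rooted at $j$. We define an **index** $I_j(\omega_j)\in[0,\bar v]$ from the leaves upward. Fix a buyer $i$ whose children have indices, and omit the subscript from $\phi_i,\psi_i,f_i$.

The **state** of $i$ is $\sigma=(S,(y_j)_{j\in S})$, where $S=r_i$ and $y_j=I_j$. Let $Y(\sigma)=\max_{j\in S}y_j$, with $Y=0$ if $S$ is empty.

**Definition 8.** A **general price rule** is a measurable function $z(S,(\omega_j)_{j\in S})\in[\underline v,\bar v]$ that is nonincreasing in $S$: deleting a child never lowers it. A **price rule** is a measurable function $z(\sigma)\in[\underline v,\bar v]$ that is nonincreasing in $S$ and nondecreasing in each $y_j\in[0,\bar v]$.

For $c\in[0,\bar v]$ and either kind of rule, put
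$$h_c=\phi(v_i)-\min\big\{\psi(v_i),\max\{c,Y\}\big\},\qquad J_c(z)=\mathbb E\big[h_c\mathbf 1\{v_i>z\}\big].$$
Intuitively, $c$ is the worth of the item outside the subtree. Promising the item to $i$ earns her virtual value. The seller then either forgoes the best alternative or buys the promise back at its virtual cost.

We need maximizers of $J_c$ that vary monotonically. The next lemma is a measurable form of Topkis's argument [11].

**Lemma 7.** *Let $\mathcal L$ be a nonempty family of measurable $[\underline v,\bar v]$-valued functions on a space with finite measure $\nu$, closed under countable pointwise suprema and infima. Let $W$ be measurable with values in $[0,\bar v]$. For $\theta\in[0,\bar v]$, put*
$$K_\theta(z)=\int\!\!\int_z^{\bar v}\big(\phi(v)-\min\{\psi(v),\max\{\theta,W\}\}\big)f(v)\,dv\,d\nu .$$
*Then there are maximizers $z_\theta\in\mathcal L$ of $K_\theta$ that are pointwise nondecreasing in $\theta$ and jointly measurable.*

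*Proof.* Write $\vee$ and $\wedge$ for pointwise maximum and minimum. Then
$$K_\theta(z\vee z')+K_\theta(z\wedge z')=K_\theta(z)+K_\theta(z').$$
So the deficit $\delta=\sup_{\mathcal L}K_\theta-K_\theta$ satisfies $\delta(z\vee z')\le\delta(z)+\delta(z')$. Choose $z^k$ with $\delta(z^k)\le2^{-k}$. By dominated convergence, $\delta(\sup_{l\ge k}z^l)\le2^{1-k}$, and $\limsup_kz^k\in\mathcal L$ is a maximizer.

Let $z$ and $z'$ be maximizers for $\theta$ and $\theta'\ge\theta$. The integrand is nonincreasing in $\theta$, so
$$K_{\theta'}(z\vee z')-K_{\theta'}(z')=K_{\theta'}(z)-K_{\theta'}(z\wedge z')\ge K_\theta(z)-K_\theta(z\wedge z')\ge0 .$$
Thus $z\vee z'$ is a maximizer for $\theta'$.

Choose a maximizer for each rational parameter, and let $z_\theta$ be the supremum of those with parameter in $[0,\theta]$. This selection is monotone and jointly measurable. The maximum of finitely many chosen functions is optimal for the largest of their parameters. Letting these finite sets exhaust the rationals in $[0,\theta]$ and using dominated convergence shows that $z_\theta$ is optimal for $\theta$. ∎

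**Lemma 8.** *There are price rules $z_c\ge c$, pointwise nondecreasing in $c\in[0,\bar v]$, such that $z_c$ maximizes $J_c$ among all general price rules.*

*Proof.* Fix $c$ and a general price rule $z$. We replace the arguments $\omega_j$ by $y_j$, one child at a time, without lowering $J_c$.

For child $j$, leave $z$ unchanged where $j\notin S$. For each $\omega_j$, the restriction of $z$ to $j\in S$ is a function of $S$ and the other children's arguments. Let $\mathcal L$ be the family of all such functions that are nonincreasing in $S$, nondecreasing in the arguments already replaced, and at most the value of $z$ at $S\setminus\{j\}$. This family contains every restriction, does not depend on $\omega_j$, and is closed under countable suprema and infima.

The variable $\omega_j$ is independent of $S$ and of the other arguments. So, given $\omega_j$, the restriction contributes to $J_c$ a term of the form $K_\theta$. Here $\theta=I_j(\omega_j)$, and $W$ is the maximum of $c$ and the other invited children's indices. Replace the restriction by the maximizer from Lemma 7 with $\theta=y_j$. The new rule is no worse, keeps all earlier monotonicity properties, and is nondecreasing in $y_j$.

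Hence it suffices to optimize over price rules. Apply Lemma 7 to their family, with $\theta=c$ and $W=Y$. Finally, replace $z_c$ by $\max\{z_c,c\}$. This does not lower $J_c$, because $h_c\le0$ when $v_i\le c$. ∎

**Definition 9.** The **diffusion virtual bid** and the index of buyer $i$ are
$$\gamma_i(v,\sigma)=\sup\{c\in[0,\bar v]:z_c(\sigma)<v\},\qquad I_i=\max\{\gamma_i(v_i,\sigma),Y(\sigma)\},$$
where $\sup\emptyset=0$. A **hurdle** is an upward closed, possibly empty, subset of $(0,\bar v]$.

By Lemma 8, $0\le\gamma_i(v,\sigma)\le v$. Also, $\gamma_i$ is nondecreasing in $v$ and $S$, and nonincreasing in each $y_j$. The next lemma certifies all the maximization problems at once.

**Lemma 9.** *Let $h=\phi(v_i)-\min\{\psi(v_i),I_i\}$. Then*

1. *$\mathbb E[h\mathbf 1\{v_i>z\}]\le0$ for every general price rule $z$;*
2. *$\mathbb E[h\mathbf 1\{\gamma_i\in H\}]=0$ for every hurdle $H$.*

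*Proof.* Let $A=\{v_i>z\}$ and $A_c=\{v_i>z_c\}$. Events defined in this way by general price rules are closed under finite unions and intersections. The events $A_c$ decrease in $c$, and $A_{\bar v}$ is empty.

For $c<c'$, put $B=A_c\setminus A_{c'}$. Compare $A_{c'}$ with $A_{c'}\cup(A\cap A_c)$ under $J_{c'}$, and compare $A_c$ with $A_{c'}$ under $J_c$. By optimality,
$$\mathbb E[h_{c'}\mathbf 1_{A\cap B}]\le0,\qquad\mathbb E[h_c\mathbf 1_B]\ge0 .$$
On $B$ we have $c\le\gamma_i\le c'$. So $h=h_{\gamma_i}$ is within $c'-c$ of both $h_c$ and $h_{c'}$ there. Summing over a partition of $[c,\bar v]$ and letting its mesh tend to zero gives
$$\mathbb E[h\mathbf 1_{A\cap A_c}]\le0,\qquad\mathbb E[h\mathbf 1_{A_c}]\ge0 .\tag{4}$$

Outside $A_0$ we have $h=h_0$. Comparing $A_0$ with $A_0\cup A$ gives $\mathbb E[h\mathbf 1_{A\setminus A_0}]\le0$. Together with (4) at $c=0$, this proves the first claim.

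Taking $A=A_c$ in (4) gives $\mathbb E[h\mathbf 1_{A_c}]=0$. Moreover, $\{\gamma_i>c\}=\bigcup_{c'>c}A_{c'}$, and $\{\gamma_i\ge c\}=\bigcap_{c'<c}A_{c'}$ for $c>0$. The second claim follows by dominated convergence. ∎

### 4.2 The Virtual-Bid Buyback Mechanism

The mechanism passes indices up the tree and hurdles down it. The hurdle $H_i$ is the set of indices with which the subtree of $i$ would obtain the item.

> **The Virtual-Bid Buyback Mechanism (VBM)**
>
> **Input:** the reports of the valid buyers.
>
> 1. From the leaves upward, use the reports to compute each buyer's state $\sigma_i$, together with $Y_i=Y(\sigma_i)$, $\gamma_i$ and $I_i$. Ties between siblings' indices are broken lexicographically.
> 2. For $j\in r_s$, let $H_j$ be the set of $y\in(0,\bar v]$ such that, if $I_j$ were $y$, then $j$ would have the highest index in $r_s$.
> 3. Proceed downward. Buyer $i$ **wins** if $\gamma_i\in H_i$ and $\psi_i(v_i')\ge Y_i$. For $j\in r_i'$, let $H_j$ be the set of $y\in H_i$ such that, if $I_j$ were $y$, then $j$ would have the highest index in $r_i'$ and $i$ would not win.
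> 4. Let $z_i=\inf\{v:\gamma_i(v,\sigma_i)\in H_i\}$, or $\bar v$ if this set is empty. Let $\tau_i=\max\big\{z_i,\ \inf\{v:\psi_i(v)\ge Y_i\}\big\}$. A winner pays $z_i$. Every other valid buyer receives $\tau_i-z_i$.
>
> **Output:** the allocation $\pi$ and the payment $p$.

**Lemma 10.** *Each $H_i$ is a hurdle that does not depend on the reports in the subtree of $i$. This subtree contains exactly one winner if $I_i\in H_i$, and none otherwise. If it contains a winner, her index equals $I_i$.*

*Proof.* The first claim follows by induction from the root. The definition of $H_j$ does not use the actual value of $I_j$. The set is upward closed because raising $I_j$ weakly lowers $\gamma_i$ and weakly raises $Y_i$.

The other claims follow by induction from the leaves. A child $j$ has $I_j\in H_j$ exactly when she is the best child, $I_j\in H_i$, and $i$ does not win. If $I_i\notin H_i$, then neither $\gamma_i$ nor $Y_i$ lies in $H_i$, so nobody in the subtree wins. If $i$ wins, no descendant does. Finally, suppose that $I_i\in H_i$ and $i$ does not win. Then $\gamma_i\notin H_i$ or $Y_i>\psi_i(v_i')\ge\gamma_i$. In both cases $Y_i=I_i\in H_i$, and the induction hypothesis applies to the best child. ∎

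Let $\Gamma=\max_{i\in V}\gamma_i=\max_{i\in V}I_i$. By Lemma 10, VBM sells to at most one buyer. It sells exactly when $\Gamma>0$, and the winner has index $\Gamma$.

**Theorem 11.** *For a branching prior and strictly increasing virtual costs, VBM is IR and IC.*

*Proof.* Buyer $i$ cannot affect $H_i$. She wins above $\tau_i$ and loses below it. Inviting more children weakly raises $\gamma_i(\cdot,\sigma_i)$ and $Y_i$. Hence her price $z_i$ weakly falls, and her reward
$$\tau_i-z_i=\big(\inf\{v:\psi_i(v)\ge Y_i\}-z_i\big)^+$$
weakly rises. Lemma 1 applies. ∎

**Theorem 12.** *For a branching prior and strictly increasing virtual costs, VBM is optimal among all deterministic mechanisms. Its revenue is*
$$\mathbb E\Big[\max_{i\in V}\gamma_i\Big].$$

*Proof.* Take any deterministic IC and IR mechanism and a buyer $i$. Condition on $r_s$ and on all types outside her subtree, such that $i$ is valid. The types in her subtree keep their prior distribution.

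Let $\tau$, $b$ and $z$ be as in Lemma 1. They are functions of $r_i$ and of the types in the invited children's subtrees. So $\hat z=\max\{z,\underline v\}$ is a general price rule, and $\hat z\le\tau$. Since $\psi-\phi=1/f$,
$$b\ge\tau-\hat z=\mathbb E_{v_i}\big[(\psi(v_i)-\phi(v_i))\mathbf 1\{\hat z<v_i<\tau\}\big].$$
Lemmas 1 and 9 now give
$$\begin{aligned}\mathbb E[p_i-\pi_iI_i]&\le\mathbb E\big[(\phi(v_i)-I_i)\mathbf 1\{v_i>\tau\}+(\phi(v_i)-\psi(v_i))\mathbf 1\{\hat z<v_i<\tau\}\big]\\&\le\mathbb E[h\mathbf 1\{v_i>\hat z\}]\\&\le0 .\end{aligned}\tag{5}$$
Removing the conditioning and summing over buyers, the revenue is at most $\mathbb E[\sum_i\pi_iI_i]\le\mathbb E[\Gamma]$.

For VBM, all three inequalities in (5) are equalities.

- The first is tight because $\hat z=z_i$.
- If $v_i>\tau_i$, then $\psi(v_i)\ge\max\{Y_i,\gamma_i\}=I_i$. If $z_i<v_i<\tau_i$, then $\psi(v_i)<Y_i\le I_i$. So the second is tight.
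- The conditioning fixes $H_i$, and the events $\{v_i>z_i\}$ and $\{\gamma_i\in H_i\}$ agree almost surely. So the third is tight by Lemma 9.

Finally, $\sum_i\pi_iI_i=\Gamma$ by Lemma 10. ∎

**Example 2.** Let $r_s=\{1\}$, and let buyer 1 know buyer 2 with probability $1/2$. Both have $F(v)=v^2$ on $[0,1]$, so $\phi(v)=(3v^2-1)/(2v)$ and $\psi(v)=3v/2$. The leaf has index $I_2=\phi(v_2)^+$.

When buyer 2 is present, the objective for buyer 1 is single-peaked in her price. The best price is therefore $\min\{z_c(\emptyset),\phi^{-1}(\max\{c,I_2\})\}$. Substituting this into $J_c$ shows that $z_c(\emptyset)$ solves $G(v)=c$, where
$$G(v)=\phi(v)-\mathbb E\Big[\min\Big\{(I_2-\phi(v))^+,\frac1{f(v)}\Big\}\Big]$$
is strictly increasing. A lone buyer thus has the penalized virtual bid $G(v_1)^+$, as in the "stick" of [15]. Since $G(2/3)=1/4-25/108>0$, the root $z^*$ of $G$ is below $2/3$, and $\psi(z^*)<1$. When $I_2>\psi(z^*)$, VBM lets buyer 1 choose between the item at price $z^*$ and the reward $\frac23I_2-z^*$.

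Rewards are necessary here. To earn $\mathbb E[\Gamma]$, a deterministic mechanism must sell to a lone buyer 1 whenever $v_1>z^*$. If it is subsidy-free, it must do so when buyer 2 is present too. With positive probability we have $v_1>z^*$ and $I_2>\psi(v_1)$, so the second inequality in (5) is then strict. This prior is also covered by Proposition 2. Hence "subsidy-free" cannot be removed from Theorem 6(a).

## 5 Discussion and Future Work

On the random graphs of Section 3, the reserve structures anticipated in [14] take a concrete form. The optimal subsidy-free deterministic auction uses a reserve that depends on the market a buyer can assemble while remaining its top bidder, rather than on her distance from the seller. On random trees, Myerson's revenue formula holds with diffusion virtual bids in place of virtual values.

The problem for arbitrary priors remains open. If link probabilities depend on both endpoints, the left side of (1) can depend on which buyer hides her neighbors, and Theorem 6 does not apply. We also have not determined the optimal rewards on Erdős–Rényi graphs with nonuniform valuations, or the gain from randomization under branching priors. For VBM, we give no running-time bound for computing the price rules and no guarantee of nonnegative revenue on every realization. Finally, relaxing dominant strategies to Bayesian incentive compatibility may allow higher revenue.
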